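\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sy}{\mathcal{S}_N}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}

\title[Cutoff for a product of three traceless symmetries]{Cutoff for the spectrum of a product of three traceless symmetries under unitary Brownian rotations}
\author{Claude}
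\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many randomly-rotated symmetries must be multiplied to obtain the eigenvalues of a Haar unitary matrix, and for how long they must be rotated. Two never suffice in dimension $N\geq 4$. For traceless symmetries in large even dimension, we prove that three do, in total variation and given the determinant. If one is fixed and the other two are rotated by independent unitary Brownian motions, then the spectrum is mixed shortly after time $\frac12\log N$, which is half the time needed by either moving factor. We compute the limit profile for every initial triple, and obtain a cutoff when the normalized trace of the initial product stays away from zero. For three uniformly rotated traceless symmetries, the distance to the Haar measure is asymptotic to $1/(\sqrt{2\pi}N)$. The proofs rest on Schur--Weyl duality and on the inequality $\chi(S)^2\leq\chi(I)$, which we establish for all irreducible characters of the unitary group and all traceless symmetries $S$.
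\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A symmetry is a self-adjoint unitary matrix, and the eigenvalues of a product of two symmetries record the angles between their fixed spaces. When one factor is rotated by a Haar unitary matrix, these angles form the Jacobi unitary ensemble (\cite{Col}). Rotating it instead by a Brownian motion $(U_t)_{t\geq0}$ on the unitary group $\U_N$ gives the process
\begin{equation*}
A_t:=RU_tSU_t^{\star},\quad t\geq0,
\end{equation*}
studied by Demni and Hamdi in \cite{DH}. Traceless symmetries play a distinguished role: in that case $A_t$ and $RSU_{2t}$ have the same spectral distribution in the large-$N$ limit (\cite{DHH}, \cite{IU}, \cite{Ham}), and this distribution becomes uniform on the circle as $t\to\infty$. At finite $N$, the moments of the two matrices are compared in \cite{DH} by means of Schur--Weyl duality.

This resemblance does not extend to the joint law of the eigenvalues. The spectrum of $A_t$ is stable under complex conjugation, so for $N\geq 4$ it can be told apart from that of a Haar matrix with certainty, at every time. It is then natural to ask whether a third symmetry removes the obstruction, and if so, how fast.

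Let $N=2m$ be even and let $\Sy$ be the set of traceless symmetries of size $N$. Given $R,S,T\in\Sy$ and an independent copy $V$ of $U$, we consider
\begin{equation*}
W_{s,t}:=R\,(U_sSU_s^{\star})\,(V_tTV_t^{\star})=A_s\,V_tTV_t^{\star},\quad s,t\geq0 .
\end{equation*}
Time is normalized as in \cite{DH}, so that $\E[U_t]=e^{-t/2}I$. The determinant of $W_{s,t}$ is always $(-1)^m$. The relevant reference is therefore the Haar probability measure $\mathbf h_\omega$ on a coset $\{g\in\U_N:\det g=\omega\}$ of the special unitary group. For a random matrix $W$ in this coset, let $\dtv(W)$ be the total variation distance between the law of its spectrum and the law of the spectrum under $\mathbf h_\omega$. Let $f_W$ be the density of the former with respect to the latter, when it exists. We write $\tr=\frac1N\Tr$.

The first theorem answers both questions.

\begin{teo}\label{cutoff}
For $R,S,T\in\Sy$ and $s,t\geq0$, set
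\begin{equation*}
a:=Ne^{-s-t}\tr(RST),\quad b:=Ne^{-2s}(\tr RS)^2+Ne^{-2t}(\tr RT)^2,\quad \Theta:=\sqrt{|a|^2+b^2/2}.
\end{equation*}
Fix $c\geq0$. As $N\to\infty$ through even integers, uniformly in $R,S,T\in\Sy$ and in $s,t\geq\frac12\log N-c$, the density $f_{W_{s,t}}$ exists and
\begin{equation}\label{profile}
\dtv(W_{s,t})=\erf(\Theta/2)+o(1),\qquad \|f_{W_{s,t}}-1\|_{L^2}^2=e^{2\Theta^2}-1+o(1).
\end{equation}
Moreover, for all even $N$ and all $s,t\geq0$, if $a\neq0$ then
\begin{equation}\label{lower}
\dtv(W_{s,t})\geq1-20/|a|^2.
\end{equation}
\end{teo}

Thus $\dtv(W_{t,t})\to0$ for every initial triple as soon as $t-\frac12\log N\to+\infty$. If $\tr(RST)$ stays away from zero, then also $\dtv(W_{t,t})\to1$ when $t-\frac12\log N\to-\infty$, so there is a cutoff with a bounded window. At time $t=\frac12\log N+x$, the limiting distance is $\erf(e^{-2x}/2)$ for the three Pauli matrices tensored with $I_m$, and $\erf(e^{-2x}/\sqrt2)$ for $R=S=T$.

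The time $\frac12\log N$ cannot be explained by the mixing of the factors. The process $U_tSU_t^\star$ is a Brownian motion on a Grassmannian, whose cutoff occurs at time $\log N$ by a theorem of M\'eliot (\cite{Mel}). At time $\frac12\log N$, the variable $\Tr(SU_tSU_t^\star)$ is still of order $\sqrt N$, whereas it is of order one at equilibrium.

The second theorem measures the error that remains at equilibrium. There the law of the product is invariant under conjugation, so the result concerns the matrix itself.

\begin{teo}\label{static}
Fix $k\geq3$ and let $S_1,\dots,S_k$ be independent and uniform in $\Sy$. As $N=2m\to\infty$, the total variation distance between the law of $S_1\cdots S_k$ and $\mathbf h_\omega$, $\omega=(-1)^{km}$, is asymptotic to
\begin{equation*}
\frac{1}{\sqrt{2\pi}\,N^{k-2}}\quad\text{if $k$ is odd},\qquad \frac{1}{\pi N^{k-2}}\quad\text{if $k$ is even}.
\end{equation*}
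\end{teo}

Every unitary matrix of determinant $\pm1$ is a product of four symmetries, but not always of three (\cite{Rad}, after \cite{HK}; see \cite{MRZ} for recent work on products of three). Corollary \ref{most} below shows that three suffice for most matrices of determinant $(-1)^m$. Theorem \ref{static} is also a unitary analogue of Lulov's theorem that three random fixed-point-free involutions mix a coset of the alternating group (\cite{Lul}). Products of random reflections in hyperplanes, which need many more factors, were studied in \cite{Por}.

Both theorems use the following bound for the irreducible characters $\chi_\lambda$ of $\U_N$, proved in Proposition \ref{sqrt}:
\begin{equation}\label{FL}
\chi_\lambda(S)^2\leq\chi_\lambda(I),\quad S\in\Sy .
\end{equation}
Its model is the Fomin--Lulov bound for the symmetric group (\cite{FL}). For a fixed partition $\lambda$, the square of the large-$N$ limit of $\chi_\lambda(S)^2/\chi_\lambda(I)$ is the pillowcase weight of \cite{EO}. Character bounds that are uniform in $N$ are known for much more general unitary matrices, in connection with word measures; see \cite{AGL} and the recent preprint \cite{Word}. At a traceless symmetry, \cite[Proposition 3.5]{AGL} gives $|\chi_\lambda(S)|\leq 2^{O(N^2\log N)}\chi_\lambda(I)^{2/3}$. We need the exponent $1/2$ with no prefactor, which we have not found in the literature.

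Theorem \ref{static} follows quickly from \eqref{FL}. Theorem \ref{cutoff} does not, since the laws of the factors are not conjugation invariant and their Fourier coefficients are not scalar matrices. The main additional step is Lemma \ref{components}. There, a positivity argument applies \eqref{FL} to tensor products and bounds each spherical component of a representation in terms of a Littlewood--Richardson count. Finitely many characters then determine the profile, as in Teyssier's work on random transpositions (\cite{Tey}). We compute their expectations from a differential equation for tensor powers, in the spirit of \cite{Levy} and \cite{DH}.

Section 2 collects the classical facts that we use. Section 3 proves \eqref{FL} and the bounds on spherical components. Section 4 estimates the expected characters of $W_{s,t}$, and Section 5 completes the proofs of the two theorems.

Throughout, $N=2m$ is even. The operator norm is $\|\cdot\|$ and the Hilbert--Schmidt norm is $\|M\|_2=(\Tr MM^\star)^{1/2}$. The letter $C$ denotes constants that never depend on $N$ or on the symmetries.

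\section{Reminder: Brownian rotations, Schur--Weyl duality and spherical functions}

\subsection{Brownian motion in $\Sy$}
Let $\mathcal B$ be an orthonormal basis of the skew-Hermitian matrices for the scalar product $-N\Tr(XY)$, and let $X_t$ be the associated standard Brownian motion. Then $U$ solves $dU_t=U_tdX_t-\frac12U_tdt$, $U_0=I$. For $x\in\Sy$, the process $x_t:=U_txU_t^\star$ is a diffusion with generator
\begin{equation*}
\mathcal Lf(x)=\frac12\sum_{\xi\in\mathcal B}\frac{d^2}{du^2}\Big|_{u=0}f(e^{u\xi}xe^{-u\xi}).
\end{equation*}
Writing $[\sigma]$ for the action of a permutation $\sigma\in\mathfrak S_n$ on $(\C^N)^{\otimes n}$, one has (\cite{Levy})
\begin{equation}\label{magic}
\sum_{\xi\in\mathcal B}\xi\otimes\xi=-\frac1N[(12)],\qquad\sum_{\xi\in\mathcal B}\xi M\xi=-\tr(M)I.
\end{equation}

\subsection{Characters and Schur--Weyl duality}
The irreducible representations $(\rho_\lambda,\V_\lambda)$ of $\U_N$ are indexed by signatures $\lambda=(\lambda_1\geq\dots\geq\lambda_N)\in\mathbb Z^N$. We write $d_\lambda=\chi_\lambda(I)$. Let $\Lambda$ be the set of signatures with $\lambda_{m+1}=0$, which contains one representative of each class modulo powers of the determinant. The positive entries of $\lambda\in\Lambda$ and the absolute values of its negative entries form two partitions $\lambda^+,\lambda^-$. We set $|\lambda|=|\lambda^+|+|\lambda^-|$, and say that $\lambda$ is \emph{fixed} when $\lambda^\pm$ do not depend on $N$. In that case Weyl's formula gives $d_\lambda\asymp N^{|\lambda|}$.

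The characters $\chi_\lambda$, $\lambda\in\Lambda$, form an orthonormal basis of the central functions in $L^2(\mathbf h_\omega)$. Hence, if the numbers $\E[\chi_\lambda(W)]$ are square summable, then $f_W$ exists and
\begin{equation}\label{planch}
f_W=\sum_{\lambda\in\Lambda}\overline{\E[\chi_\lambda(W)]}\,\chi_\lambda .
\end{equation}

For a partition $\nu$ of $n$, let $\chi^\nu$ be the irreducible character of $\mathfrak S_n$ and $f^\nu$ its degree. By Schur--Weyl duality, $\V_\nu$ occurs $f^\nu$ times in $(\C^N)^{\otimes n}$ when $\nu$ has at most $N$ parts. We set
\begin{equation*}
e_\nu:=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\chi^\nu(\sigma)[\sigma],\qquad s_\nu[p]:=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\chi^\nu(\sigma)\prod_{\text{cycles }\gamma\text{ of }\sigma}p_{|\gamma|}.
\end{equation*}
The second expression is the Schur function written in the power sums $p=(p_1,p_2,\dots)$.

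We also need the mixed form of the duality (\cite{Koi}). Let $n=|\lambda^+|$, $n'=|\lambda^-|$ and $N\geq n+n'$. In $(\C^N)^{\otimes n}\otimes(\C^N)^{\otimes n'}$, let $\Pi$ be the orthogonal projection onto the common kernel of the $nn'$ contractions of one of the first $n$ factors with one of the last $n'$. It commutes with $g^{\otimes n,n'}:=g^{\otimes n}\otimes\bar g^{\otimes n'}$ for $g\in\U_N$, and
\begin{equation}\label{mixed}
\chi_\lambda(g)=\Tr\big(\Pi\,(e_{\lambda^+}\otimes e_{\lambda^-})\,g^{\otimes n,n'}\big),\qquad \operatorname{rank}(I-\Pi)\leq nn'N^{n+n'-2}.
\end{equation}
Furthermore, $\chi_\lambda(g)=P_\lambda(\Tr g,\Tr g^2,\dots)$ for a polynomial $P_\lambda$ in the $p_j,\bar p_j$ that does not depend on $N$. When $p_j$ and $\bar p_j$ are given degree $j$,
\begin{equation}\label{koike}
P_\lambda(p)=s_{\lambda^+}[p]\,\overline{s_{\lambda^-}[p]}+\text{terms of degree less than }|\lambda|.
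\end{equation}

Let $Z=(Z_j)_{j\geq1}$ be independent circular complex Gaussian variables with $\E|Z_j|^2=j$. By \cite{DS} and \cite{DE}, a monomial of degree less than $N$ in the $\Tr g^j$ and their conjugates has the same mean under the Haar measure of $\U_N$ as the corresponding monomial in $Z$. This remains true under $\mathbf h_\omega$. Indeed, such a monomial is either invariant under multiplication of $g$ by a phase, or has mean zero under both measures because they are invariant under $g\mapsto e^{2i\pi/N}g$.

\subsection{Spherical functions}
The following facts about the Grassmannian $\Sy$ go back to \cite{BK}; see also \cite{OO}. Let $dy$ be its uniform probability measure. Then $L^2(\Sy)=\bigoplus_\mu H_\mu$, where $\mu$ runs over the partitions with at most $m$ parts. The space $H_\mu$ is irreducible with signature
\begin{equation*}
\widehat\mu=(\mu_1,\dots,\mu_m,-\mu_m,\dots,-\mu_1).
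\end{equation*}
It embeds in $\V_\mu\otimes\V_\mu^*$, so its dimension satisfies $D_\mu\leq d_\mu^2$. The generator $\mathcal L$ acts on $H_\mu$ as $-\kappa_\mu$, where $\kappa_\mu=\frac1N\sum_i\mu_i(\mu_i+N+1-2i)$. Equivalently, with $h$ running over the heights of the columns of $\mu$,
\begin{equation}\label{casimir}
\kappa_\mu=|\mu|+\frac2N\sum_{(i,j)\in\mu}(j-i)=\frac1N\sum_i\mu_i^2+\sum_h h\Big(1-\frac hN\Big)\geq\frac{|\mu|}2 .
\end{equation}

For $x,y\in\Sy$, the eigenvalues of $xy$ have the form $e^{\pm i\theta_1},\dots,e^{\pm i\theta_m}$. Put $u_j=\cos\theta_j$. Let $q_n$ be the orthonormal Legendre polynomials, whose leading coefficients $k_n>0$ satisfy $k_n/k_{n-1}=\sqrt{4n^2-1}/n<2$. Define
\begin{equation}\label{zonal}
\psi_\mu(x,y):=\frac{\det\big(q_{\mu_i+m-i}(u_j)\big)_{i,j\leq m}}{\det\big(q_{m-i}(u_j)\big)_{i,j\leq m}} .
\end{equation}
The functions $\psi_\mu(x,\cdot)\in H_\mu$ form an orthonormal basis of the functions invariant under the stabilizer of $x$. The kernel of the orthogonal projection onto $H_\mu$ is $\sqrt{D_\mu}\,\psi_\mu$.

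\section{Characters at a symmetry and spherical components}

We begin with \eqref{FL}, which turns out to be a rearrangement inequality for a system of charges on $\mathbb Z$.

\begin{pro}\label{sqrt}
For every signature $\lambda$ and every $S\in\Sy$, one has $\chi_\lambda(S)^2\leq d_\lambda$.
\end{pro}

\begin{proof}
Put $n_i=\lambda_i+N-i$ and $\epsilon_i=(-1)^{n_i}$. Let $q\to-1$ in the principal specialization
\begin{equation*}
\chi_\lambda\big(\mathrm{diag}(1,q,\dots,q^{N-1})\big)=q^{\sum_i(i-1)\lambda_i}\prod_{i<j}\frac{1-q^{n_i-n_j}}{1-q^{j-i}} .
\end{equation*}
Unless exactly $m$ of the $n_i$ are even, the numerator vanishes to a higher order than the denominator, and $\chi_\lambda(S)=0$. So assume $\sum_i\epsilon_i=0$. The limit then gives the classical formula for $|\chi_\lambda(S)|$: the product of the even differences $n_i-n_j$, $i<j$, divided by the product of the even differences $j-i$. Combining it with Weyl's dimension formula,
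\begin{equation*}
\log\frac{\chi_\lambda(S)^2}{d_\lambda}=\mathcal E-\mathcal E^0,\qquad \mathcal E:=\sum_{i<j}\epsilon_i\epsilon_j\log(n_i-n_j),
\end{equation*}
where the superscript $0$ refers to $\lambda=0$.

The function $\varphi(x):=\sum_{i:\,n_i<x}\epsilon_i$ on $\mathbb Z$ is integer-valued and finitely supported. For $k\geq1$, set
\begin{equation*}
\Delta_k:=\sum_{x\in\mathbb Z}\big(\varphi(x+k)-\varphi(x)\big)^2=\sum_{i,j}\epsilon_i\epsilon_j\,(k-|n_i-n_j|)_+=-\sum_{i,j}\epsilon_i\epsilon_j\min(k,|n_i-n_j|).
\end{equation*}
Let $J_1=-\log2$ and $J_k=\log\frac{k^2}{k^2-1}$ for $k\geq2$. Since $\sum_{k>n}J_k=\log\frac{n+1}n$ for $n\geq1$, we have $\log n=\sum_{k\geq1}J_k\min(k,n)$. Hence $\mathcal E=-\frac12\sum_kJ_k\Delta_k$. As $\Delta_1=N$ for every $\lambda$, it remains to show that
\begin{equation}\label{goal}
\sum_{k\geq2}J_k\Delta_k\geq\sum_{k\geq2}J_k\Delta_k^0 .
\end{equation}
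Here $\varphi^0$ is the indicator function of $\{1,3,\dots,N-1\}$, so $\Delta^0_k=N$ for odd $k$ and $\Delta^0_{2j}=2\min(j,m)$.

For odd $k$,
\begin{equation*}
\sum_x(-1)^x\big(\varphi(x+k)-\varphi(x)\big)=-2\sum_x(-1)^x\varphi(x),
\end{equation*}
and the choice $k=1$ shows that this number is $N$. Since $\varphi$ takes integer values, we get $\Delta_k\geq N=\Delta_k^0$ for odd $k$. We also get $\sum_x|\varphi(x)|\geq m$.

For even $k$, let $B$ run over the family of sets $\{x\equiv e\bmod 2:\ \pm\varphi(x)\geq r\}$, indexed by $e\in\{0,1\}$, the sign, and the integer $r\geq1$. Then $\sum_B|B|=\sum_x|\varphi(x)|\geq m$ and
\begin{equation*}
\Delta_{2j}\geq\sum_x|\varphi(x+2j)-\varphi(x)|=2\sum_B\big(|B|-|B\cap(B+2j)|\big).
\end{equation*}
Two points of $B$ at distance at most $2p$ have ranks in $B$ that differ by at most $p$. Therefore $\sum_{j\leq p}|B\cap(B+2j)|\leq\sum_{j\leq p}(|B|-j)_+$, and for every $p\geq1$,
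\begin{equation*}
\sum_{j=1}^p\Delta_{2j}\geq2\sum_{j=1}^p\sum_B\min(j,|B|)\geq2\sum_{j=1}^p\min(j,m)=\sum_{j=1}^p\Delta^0_{2j}.
\end{equation*}
Multiplying by $J_{2p}-J_{2p+2}>0$ and summing over $p$ gives $\sum_jJ_{2j}\Delta_{2j}\geq\sum_jJ_{2j}\Delta^0_{2j}$. This proves \eqref{goal}.
\end{proof}

\begin{rem}
For the exterior square, $\chi_\lambda(S)^2/d_\lambda=N/(2N-2)>1/2$. So no smaller power of $d_\lambda$ works uniformly in $N$.
\end{rem}

We measure the size of a representation by its \emph{level}
\begin{equation*}
\ell(\lambda):=\frac{\log d_\lambda}{\log N}.
\end{equation*}
The next lemma is a variant of the dimension estimates of \cite{GLM}.

\begin{lem}\label{level}
Uniformly in $N$:
\begin{enumerate}
\item[(i)] $\sum_{\lambda\in\Lambda}e^{-5\ell(\lambda)}\leq C$;
\item[(ii)] a signature $\lambda$ has at most $C(1+\ell(\lambda))^{2/3}$ distinct entries;
\item[(iii)] if $\lambda\in\Lambda$ and $\ell(\lambda)\leq L$, then $|\lambda|$ is bounded in terms of $L$ only.
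\end{enumerate}
\end{lem}

\begin{proof}
For $1\leq i<N$, put $\delta_i=\lambda_i-\lambda_{i+1}$ and $i_*=\min(i,N-i)$. By Weyl's formula and the concavity of the logarithm,
\begin{equation*}
\log d_\lambda=\sum_{p<q}\log\Big(1+\frac{\delta_p+\dots+\delta_{q-1}}{q-p}\Big)\geq\sum_iv_i\log(1+\delta_i),\qquad v_i:=\sum_{p\leq i<q}\frac1{q-p}.
\end{equation*}
We have $v_i=v_{N-i}$ and $v_i\geq\sum_{p\leq i}\log\frac{N+1-p}{i+1-p}\geq i\log(N/i)$. The quantity $\sqrt i\log(N/i)$ is at least $\frac12\log N$ for $i\leq\sqrt N$, and at least $N^{1/4}\log2\geq\frac25\log N$ for $\sqrt N<i\leq m$. Consequently,
\begin{equation}\label{lowdim}
\ell(\lambda)\geq\frac25\sum_i\sqrt{i_*}\,\log(1+\delta_i).
\end{equation}
The sum in (i) is thus at most $\prod_{i\geq1}\zeta(2\sqrt i)^2<\infty$. Each value of $i_*$ occurs at most twice, so if $r$ of the $\delta_i$ are nonzero, the right side of \eqref{lowdim} is at least $r^{3/2}/C$. This gives (ii). Finally, (iii) follows from \eqref{lowdim} and $|\lambda|=\sum_ii_*\delta_i$.
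\end{proof}

Now restrict $\rho_\lambda$ to $\Sy$ and project each of its entries onto $H_\mu$:
\begin{equation}\label{defcomp}
\rho_\lambda^\mu(x):=\sqrt{D_\mu}\int\psi_\mu(x,y)\rho_\lambda(y)\,dy .
\end{equation}
These matrices are Hermitian, and for a given $\lambda$ only finitely many are nonzero. The map $x\mapsto\rho_\lambda(x)$ is equivariant under conjugation and $H_\mu$ is self-dual. Hence $\rho^\mu_\lambda(x)$ is also the component of $\rho_\lambda(x)$ in the $\widehat\mu$-isotypic subspace of $\mathrm{End}(\V_\lambda)$. In particular, components with different $\mu$ are orthogonal for the Hilbert--Schmidt product. Moreover,
\begin{equation}\label{heat}
M_\lambda(x,t):=\E[\rho_\lambda(U_txU_t^\star)]=\sum_\mu e^{-t\kappa_\mu}\rho^\mu_\lambda(x).
\end{equation}
Let $\mathcal N(\lambda,\mu)$ be the number of irreducible constituents of $\V_\lambda\otimes\V_\mu$, counted with multiplicity.

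\begin{lem}\label{components}
For every signature $\lambda$, every partition $\mu$ with at most $m$ parts and every $x\in\Sy$,
\begin{equation*}
\|\rho^\mu_\lambda(x)\|_2^2\leq d_\mu\,\mathcal N(\lambda,\mu),\qquad\|\rho^\mu_\lambda(x)\|\leq d_\mu^3\,d_\lambda^{-1/2}.
\end{equation*}
\end{lem}

\begin{proof}
Expand the real function $y\mapsto\chi_\lambda(xy)$ as $\sum_\mu\gamma_{\lambda\mu}\psi_\mu(x,y)$. By orthogonality and \eqref{defcomp},
\begin{equation}\label{positive}
\|\rho_\lambda^\mu(x)\|_2^2=\Tr\big(\rho_\lambda(x)\rho_\lambda^\mu(x)\big)=\sqrt{D_\mu}\,\gamma_{\lambda\mu}.
\end{equation}
All the coefficients $\gamma_{\lambda\mu}$ are therefore nonnegative.

We claim that $\gamma_{\mu\mu}\geq1$. The function $\chi_\mu(xy)$ is the Schur polynomial $s_\mu$ evaluated at the $e^{\pm i\theta_j}$. It is thus a symmetric polynomial in $u_1,\dots,u_m$ whose top homogeneous part is $2^{|\mu|}s_\mu(u)$. By \eqref{zonal}, the top part of $\psi_\mu$ is $s_\mu(u)\prod_ik_{\mu_i+m-i}/k_{m-i}$, and the product is positive and at most $2^{|\mu|}$. The symmetric polynomials of degree less than $|\mu|$ are spanned by the $\psi_\nu$ with $|\nu|<|\mu|$, so the claim follows.

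Let $\tau$ run over the constituents of $\V_\lambda\otimes\V_\mu$, with multiplicity. Schur's lemma gives
\begin{equation}\label{schur}
\int\rho_\tau(y)\,dy=\frac{\chi_\tau(x)}{d_\tau}\,I.
\end{equation}
Using positivity, the claim, Parseval's identity and Proposition \ref{sqrt}, we obtain
\begin{equation*}
\gamma_{\lambda\mu}\leq\sum_\nu\gamma_{\lambda\nu}\gamma_{\mu\nu}=\int\chi_\lambda(xy)\chi_\mu(xy)\,dy=\sum_\tau\frac{\chi_\tau(x)^2}{d_\tau}\leq\mathcal N(\lambda,\mu).
\end{equation*}
With \eqref{positive} and $D_\mu\leq d_\mu^2$, this is the first bound.

For the second, put $Y=\rho_\mu^\mu(x)/\gamma_{\mu\mu}$. Then
\begin{equation*}
\Tr(Y\rho_\mu(y))=\gamma_{\mu\mu}^{-1}\Tr\big(\rho_\mu(x)\rho_\mu^\mu(y)\big)=\psi_\mu(x,y).
\end{equation*}
Since $\|Y\|_2\leq\|\rho_\mu(x)\|_2=\sqrt{d_\mu}$, the trace norm of $Y$ is at most $d_\mu$. Now \eqref{defcomp} reads
\begin{equation*}
\rho_\lambda^\mu(x)=\sqrt{D_\mu}\,(\mathrm{id}\otimes\Tr)\big((I\otimes Y)Q\big),\qquad Q:=\int\rho_\lambda(y)\otimes\rho_\mu(y)\,dy,
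\end{equation*}
so $\|\rho_\lambda^\mu(x)\|\leq d_\mu^2\|Q\|$. By \eqref{schur} and Proposition \ref{sqrt}, $\|Q\|\leq\max_\tau d_\tau^{-1/2}$. Finally $\V_\lambda$ embeds in $\V_\tau\otimes\V_\mu^*$, whence $d_\tau\geq d_\lambda/d_\mu$.
\end{proof}

At time zero, $\|M_\lambda(x,t)\|_2^2$ equals $d_\lambda=N^{\ell(\lambda)}$. By time $\frac12\log N$, it is bounded in terms of the level alone.

\begin{pro}\label{HS}
For every $c\geq0$ there are $C_c$ and $N_c$ such that, for $N\geq N_c$, $t\geq\frac12\log N-c$, $x\in\Sy$ and every signature $\lambda$,
\begin{equation*}
\|M_\lambda(x,t)\|_2^2\leq\exp\big(C_c(1+\ell(\lambda))^{2/3}\big).
\end{equation*}
\end{pro}

\begin{proof}
By \eqref{heat} and Lemma \ref{components}, the left side is at most $\sum_\mu e^{-2t\kappa_\mu}d_\mu\mathcal N(\lambda,\mu)$. This decreases with $t$, so we may assume $e^{-2t}=z/N$ with $z=e^{2c}$. We take $N$ large enough that $2t\geq\frac12$.

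Write $\mu=\eta+\nu$, where $\eta$ consists of the columns of $\mu$ of height greater than $N/\log N$ and $\nu$ of the other columns. Then $\kappa_\mu\geq\kappa_\eta+\kappa_\nu$ by \eqref{casimir}, and $\V_\mu$ embeds in $\V_\nu\otimes\V_\eta$. Tensoring an irreducible representation with $\V_\eta$ produces at most $d_\eta$ constituents. Hence
\begin{equation}\label{split}
\|M_\lambda(x,t)\|_2^2\leq\Big(\sum_\eta e^{-2t\kappa_\eta}d_\eta^2\Big)\Big(\sum_\nu e^{-2t\kappa_\nu}d_\nu\,\mathcal N(\lambda,\nu)\Big).
\end{equation}

For the tall columns, $d_\eta\leq\prod_h\binom Nh\leq(e\log N)^{|\eta|}$ and $\kappa_\eta\geq|\eta|/2$. For large $N$, the general term of the first sum is therefore at most
\begin{equation*}
\big(e^2(\log N)^2\sqrt{z/N}\big)^{|\eta|}\leq4^{-|\eta|}.
\end{equation*}
There are at most $2^j$ partitions of $j$, so the first sum is at most $2$.

For the short columns, let $n=|\nu|$. The hook-content formula and \eqref{casimir} give
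\begin{equation*}
d_\nu=\frac{f^\nu N^n}{n!}\prod_{(i,j)\in\nu}\Big(1+\frac{j-i}N\Big)\leq\frac{f^\nu N^n}{n!}\,e^{(\kappa_\nu-n)/2},\qquad\kappa_\nu-n\geq-\frac n{\log N}.
\end{equation*}
As $0\leq2t-\frac12\leq\log N$, it follows that
\begin{equation*}
e^{-2t\kappa_\nu}d_\nu\leq\frac{f^\nu z^n}{n!}\,e^{-(2t-1/2)(\kappa_\nu-n)}\leq\frac{f^\nu(ez)^n}{n!}.
\end{equation*}
By Schur--Weyl duality, $\sum_{|\nu|=n}f^\nu\mathcal N(\lambda,\nu)$ is at most the number of constituents of $\V_\lambda\otimes(\C^N)^{\otimes n}$. By Pieri's rule, $\V_\tau\otimes\C^N$ has as many constituents as $\tau$ has distinct entries, and each has level at most $\ell(\tau)+1$. Lemma \ref{level}(ii) thus bounds this number by $C^n(1+\ell+n)^{2n/3}$, where $\ell=\ell(\lambda)$. The second sum in \eqref{split} is consequently at most
\begin{equation*}
\sum_{n\geq0}\frac{(2Cez)^n}{n!}\big((1+\ell)^{2n/3}+n^{2n/3}\big)=\exp\big(2Cez(1+\ell)^{2/3}\big)+\sum_{n\geq0}\frac{(2Cez)^nn^{2n/3}}{n!}.
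\end{equation*}
The last series converges and depends only on $c$.
\end{proof}

\begin{rem}
By \eqref{heat}, $\E[\chi_\lambda(A_{2t})]=\Tr(M_\lambda(R,t)M_\lambda(S,t))$ for $R,S\in\Sy$. The bound of Proposition \ref{HS} therefore holds for $|\E[\chi_\lambda(A_{2t})]|$ as well.
\end{rem}

\section{Tensor powers and the expected characters of $W_{s,t}$}

In this section $c\geq0$ is fixed, $N$ is large in terms of $c$, and constants may depend on $c$. We first give a bound valid for all characters.

\begin{pro}\label{decay}
For all $R,S,T\in\Sy$, all $s,t\geq\frac12\log N-c$ and all signatures $\lambda$,
\begin{equation*}
|\E[\chi_\lambda(W_{s,t})]|\leq Ce^{-3\ell(\lambda)}.
\end{equation*}
\end{pro}

\begin{proof}
Write $\ell=\ell(\lambda)$, $J=\ell/48$, $M^S=M_\lambda(S,s)$ and $M^T=M_\lambda(T,t)$. By independence,
\begin{equation*}
\E[\chi_\lambda(W_{s,t})]=\Tr(\rho_\lambda(R)M^SM^T).
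\end{equation*}
Let $L^S$ and $L^T$ be the parts of the expansions \eqref{heat} of $M^S$ and $M^T$ with $|\mu|\leq J$. Proposition \ref{HS} shows that these four matrices have Hilbert--Schmidt norm at most $Ce^{\ell/2}$. Take $K=384$. Using $2\kappa_\mu\geq|\mu|$ and the same proposition with $c+K$ in place of $c$,
\begin{equation*}
\|M^S-L^S\|_2^2\leq e^{-KJ}\|M_\lambda(S,s-K)\|_2^2\leq Ce^{-7\ell},
\end{equation*}
and likewise for $T$. By the Cauchy--Schwarz inequality, replacing $M^SM^T$ by $L^SL^T$ changes the trace by at most $Ce^{-3\ell}$.

Multiplication in $\mathrm{End}(\V_\lambda)$ is equivariant, and $H_\mu\otimes H_{\mu'}$ has no weight whose positive entries add up to more than $|\mu|+|\mu'|$. Hence $L^SL^T$ is orthogonal to $\rho_\lambda^\nu(R)$ whenever $|\nu|>2J$. We may thus replace $\rho_\lambda(R)$ by $L^R:=\sum_{|\nu|\leq2J}\rho_\lambda^\nu(R)$.

Since $\sum_{|\mu|=n}d_\mu\leq N^n$, we have $\sum_{|\mu|\leq J}d_\mu^3\leq8N^{3J}$. The second bound of Lemma \ref{components} then gives
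\begin{equation*}
|\Tr(L^RL^SL^T)|\leq d_\lambda\|L^R\|\,\|L^S\|\,\|L^T\|\leq8^3N^{12J}d_\lambda^{-1/2}=8^3N^{-\ell/4}.
\end{equation*}
This is at most $8^3e^{-3\ell}$ once $\log N\geq12$.
\end{proof}

We next compute the expectation of a fixed character. For $F\subset\{1,\dots,n\}$, let $x^{\otimes F}$ act on $(\C^N)^{\otimes n}$ as $x$ on the factors in $F$ and as the identity on the others. Put $G_F(t):=\E[x_t^{\otimes F}]$, where $x_t=U_txU_t^\star$ and $x\in\Sy$. In these terms, the traceless case of the tensor equation of \cite[Section 3]{DH} becomes a closed triangular system.

\begin{lem}\label{ode}
With sums running over the pairs $i<j$ in $F$,
\begin{equation*}
\frac d{dt}G_F=-\Big(|F|+\frac2N\sum[(ij)]\Big)G_F+\frac2N\sum[(ij)]\,G_{F\setminus\{i,j\}} .
\end{equation*}
\end{lem}

\begin{proof}
From \eqref{magic}, $\tr x=0$ and $x^2=I$, we get
\begin{equation*}
\frac12\sum_{\xi\in\mathcal B}[\xi,[\xi,x]]=-x,\qquad\sum_{\xi\in\mathcal B}[\xi,x]\otimes[\xi,x]=\frac2N[(12)]\,(I\otimes I-x\otimes x).
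\end{equation*}
These are the contributions to $\mathcal L(x^{\otimes F})$ of one factor and of one pair of factors.
\end{proof}

The solution is close to a Wick expansion. For a matrix $y$, define
\begin{equation*}
K_n(y):=N^{-n/2}\sum_{\pi\in\mathfrak S_n,\ \pi^2=\mathrm{id}}[\pi]\,y^{\otimes\Fix\pi},
\end{equation*}
where $\Fix\pi$ is the set of fixed points of $\pi$.

\begin{lem}\label{wick}
Fix $n$. Uniformly in $x\in\Sy$ and $t\geq\frac12\log N-c$,
\begin{equation*}
\big\|\E[x_t^{\otimes n}]-K_n(\sqrt Ne^{-t}x)\big\|_2=O\Big(\frac{\log N}N\Big).
\end{equation*}
\end{lem}

\begin{proof}
Let $p=|F|$ and set, with $\pi$ running over the involutions of $F$ (the identity included),
\begin{equation*}
\widehat G_F(t):=\sum_\pi\Big(\frac{1-e^{-2t}}N\Big)^{(p-|\Fix\pi|)/2}[\pi]\,(e^{-t}x)^{\otimes\Fix\pi}.
\end{equation*}
Differentiating gives $\widehat G_F'=-p\,\widehat G_F+\frac2N\sum[(ij)]\widehat G_{F\setminus\{i,j\}}$. So the error $E_F:=G_F-\widehat G_F$ vanishes at $t=0$ and satisfies
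\begin{equation}\label{error}
E_F'=-\Big(p+\frac2N\sum[(ij)]\Big)E_F-\frac2N\sum[(ij)]\widehat G_F+\frac2N\sum[(ij)]E_{F\setminus\{i,j\}}.
\end{equation}
Put $\varepsilon_t=\max(e^{-t},N^{-1/2})$, so that $\|\widehat G_F(t)\|\leq C\varepsilon_t^p$. We show by induction on $p$ that
\begin{equation}\label{induction}
\|E_F(t)\|\leq C\,\frac{\log N}N\,\varepsilon_t^p,\quad t\geq0.
\end{equation}
For $p\leq1$ the error is zero. Let $p\geq2$ and $N\geq p^2$. The operator in parentheses in \eqref{error} is self-adjoint and bounded below by $p':=p-p^2/N$. For $u\leq t$ we have $\varepsilon_u\leq\varepsilon_t\min(e^{t-u},\sqrt N)$, whence
\begin{equation*}
\int_0^te^{-p'(t-u)}\varepsilon_u^p\,du\leq C\varepsilon_t^p\log N,\qquad\int_0^te^{-p'(t-u)}\varepsilon_u^{p-2}\,du\leq\varepsilon_t^{p-2}\leq N\varepsilon_t^p.
\end{equation*}
Duhamel's formula applied to \eqref{error} now yields \eqref{induction}.

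When $t\geq\frac12\log N-c$, we have $\varepsilon_t=O(N^{-1/2})$ and $1-e^{-2t}=1+O(1/N)$. The difference in the statement thus has operator norm $O(N^{-n/2-1}\log N)$, on a space of dimension $N^n$.
\end{proof}

\begin{pro}\label{fixed}
Let $\lambda\in\Lambda$ be fixed and let $\mathbf p=(a,b,0,0,\dots)$, with $a,b$ as in Theorem \ref{cutoff}. Uniformly in $R,S,T\in\Sy$ and $s,t\geq\frac12\log N-c$,
\begin{equation*}
\E[\chi_\lambda(W_{s,t})]=s_{\lambda^+}[\mathbf p]\,\overline{s_{\lambda^-}[\mathbf p]}+o(1).
\end{equation*}
\end{pro}

\begin{proof}
Let $n=|\lambda^+|$ and $n'=|\lambda^-|$. The matrices $\tilde S=\sqrt Ne^{-s}S$ and $\tilde T=\sqrt Ne^{-t}T$ have bounded norms.

The complex conjugate of a Hermitian matrix is its transpose. So $\E[(U_sSU_s^\star)^{\otimes n,n'}]$ is obtained from $\E[(U_sSU_s^\star)^{\otimes(n+n')}]$ by transposing the last $n'$ factors. This operation preserves the Hilbert--Schmidt norm, and we may apply it to Lemma \ref{wick}. Suppose that an involution $\pi$ exchanges some $i\leq n$ with some $j>n$. The transposed term then acts on these two factors as $ww^\star$, where $w^\star$ is the contraction, so it is annihilated by $\Pi$. The other involutions are pairs of involutions in $\mathfrak S_n\times\mathfrak S_{n'}$. Thus, in Hilbert--Schmidt norm,
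\begin{equation*}
\Pi\,\E[(U_sSU_s^\star)^{\otimes n,n'}]=\Pi K^S+o(1),\qquad K^S:=K_n(\tilde S)\otimes\overline{K_{n'}(\tilde S)},
\end{equation*}
and similarly for $T$. Since $\|K^S\|$ and $\|K^T\|$ are $O(N^{-(n+n')/2})$, their Hilbert--Schmidt norms are bounded. Therefore \eqref{mixed} gives
\begin{equation*}
\E[\chi_\lambda(W_{s,t})]=\Tr\big(\Pi\,(e_{\lambda^+}\otimes e_{\lambda^-})\,R^{\otimes n,n'}\,\Pi K^S\,\Pi K^T\big)+o(1).
\end{equation*}
By the rank bound in \eqref{mixed}, each $\Pi$ can be replaced by $I$ at a cost $O(N^{-2})$. The trace then factorizes as $z_{\lambda^+}\overline{z_{\lambda^-}}$, where
\begin{equation*}
z_\nu:=\Tr\big(e_\nu R^{\otimes k}K_k(\tilde S)K_k(\tilde T)\big),\quad k=|\nu|.
\end{equation*}

It remains to prove that $z_\nu=s_\nu[\mathbf p]+o(1)$. Expanding,
\begin{equation*}
z_\nu=\frac1{k!}\sum_{\sigma,\pi,\pi'}\chi^\nu(\sigma)\,N^{-k}\Tr\big([\sigma\pi\pi']\,R^{\otimes k}\,\tilde S^{\otimes\pi'(\Fix\pi)}\,\tilde T^{\otimes\Fix\pi'}\big),
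\end{equation*}
where $\pi,\pi'$ are involutions. The last trace is a product over the cycles of $\sigma\pi\pi'$ of factors of size $O(N)$. Up to $O(1/N)$, only the terms with $\sigma\pi\pi'=\mathrm{id}$ contribute. Such a term contains a factor $\tr R=0$ unless $\pi'(\Fix\pi)\cup\Fix\pi'=\{1,\dots,k\}$. Applying $\pi'$, this condition says that $\pi$ and $\pi'$ have disjoint supports.

In that case $\sigma$ is an involution, and each of its two-cycles is assigned either to $\pi$ or to $\pi'$. A fixed point of $\sigma$ contributes $\tr(R\tilde S\tilde T)=a$. A two-cycle contributes $(\tr R\tilde T)^2$ or $(\tr R\tilde S)^2$ according to its assignment, hence $b$ in total. The resulting sum over $\sigma$ is $s_\nu[\mathbf p]$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{cutoff}]
In the range considered in \eqref{profile}, $a$ and $b$ are bounded. It therefore suffices to prove \eqref{profile} along any sequence of data for which $N\to\infty$ and $(a,b)$ converges. We keep the notation $a,b,\mathbf p,\Theta$ for the limits, and write $W=W_{s,t}$.

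By Proposition \ref{decay} and Lemma \ref{level}(i), the series \eqref{planch} converges in $L^2$, and
\begin{equation*}
\sum_{\lambda\in\Lambda,\ \ell(\lambda)>L}|\E[\chi_\lambda(W)]|^2\leq Ce^{-L}.
\end{equation*}
Let $f^{(K)}$ be the part of \eqref{planch} with $|\lambda|\leq K$. By Lemma \ref{level}(iii),
\begin{equation}\label{tail}
\lim_{K\to\infty}\limsup_{N\to\infty}\|f_W-f^{(K)}\|_{L^2}=0 .
\end{equation}

We now identify the limit. By the moment identities of Section 2.2, the variables $P_\lambda(Z)$, indexed by all pairs of partitions, are orthonormal. By \eqref{koike}, those with $|\lambda|\leq K$ span the polynomials of degree at most $K$. So they form a basis of the $L^2$ space of $Z$. As $P_\lambda(Z)$ is orthogonal to all polynomials of lower degree, it is the Wick ordering of its top part. The mean of a Wick polynomial at $Z+\mathbf p$ is the value of the underlying polynomial at $\mathbf p$, so
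\begin{equation*}
\E[P_\lambda(Z+\mathbf p)]=s_{\lambda^+}[\mathbf p]\,\overline{s_{\lambda^-}[\mathbf p]}=:\beta_\lambda .
\end{equation*}
It follows that the density of the law of $Z+\mathbf p$ with respect to that of $Z$ is
\begin{equation*}
\Phi:=\exp\big(\re(2\bar aZ_1+bZ_2)-\Theta^2\big)=\sum_\lambda\overline{\beta_\lambda}\,P_\lambda(Z).
\end{equation*}
Under $\mathbf h_\omega$, the traces $(\Tr g^j)_j$ converge to $Z$ in law and in moments. By Proposition \ref{fixed}, $f^{(K)}$ therefore converges in law and in moments to the part of this series with $|\lambda|\leq K$. Together with \eqref{tail}, this gives
\begin{equation*}
\|f_W-1\|_{L^q}\longrightarrow\|\Phi-1\|_{L^q},\quad q=1,2.
\end{equation*}
The variable $\log\Phi$ is Gaussian with mean $-\Theta^2$ and variance $2\Theta^2$. Hence $\frac12\E|\Phi-1|=\erf(\Theta/2)$ and $\E[\Phi^2]=e^{2\Theta^2}$, which proves \eqref{profile}.

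For \eqref{lower}, let $Y$ be unitary, $x\in\Sy$ and $v(t)=\E|\Tr(Yx_t)|^2$. Lemma \ref{ode} gives $\E[x_t]=e^{-t}x$ and
\begin{equation*}
v'(t)=-2v(t)-2\E[\tr(Yx_tY^\star x_t)]+2\leq-2v(t)+4.
\end{equation*}
So $\Tr(Yx_t)$ has variance at most $2$. Conditioning on $V$ and using this bound twice, we find that $\Tr W$ has mean $a$ and variance at most $4$. Under $\mathbf h_\omega$, the mean of $|\Tr g|^2$ is $1$. By Chebyshev's inequality, the event that the trace has modulus at most $|a|/2$ has probability at least $1-4/|a|^2$ under $\mathbf h_\omega$, and at most $16/|a|^2$ for $W$.
\end{proof}

\begin{rem}
A Haar matrix in $\U_N$ is a matrix of law $\mathbf h_\omega$ times an independent uniform phase. So when $\min(s,t)-\frac12\log N\to+\infty$, every limit law for a rotation-invariant statistic of the circular unitary ensemble also holds for $W_{s,t}$. This applies for instance to the extreme gaps between eigenvalues.
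\end{rem}

\begin{proof}[Proof of Theorem \ref{static}]
Let $W=S_1\cdots S_k$ and $S\in\Sy$. By \eqref{schur} and Proposition \ref{sqrt},
\begin{equation*}
\E[\chi_\lambda(W)]=\frac{\chi_\lambda(S)^k}{d_\lambda^{k-1}},\qquad|\E[\chi_\lambda(W)]|^2\leq N^{-(k-2)\ell(\lambda)}.
\end{equation*}
For $\log N\geq5$, Lemma \ref{level}(i) yields
\begin{equation*}
\sum_{\ell(\lambda)>5/2}|\E[\chi_\lambda(W)]|^2\leq\big(e^5N^{2-k}\big)^{5/2}\sum_{\lambda\in\Lambda}e^{-5\ell(\lambda)}=o\big(N^{-2(k-2)}\big).
\end{equation*}
Recall that $\ell(\lambda)\to|\lambda|$ for fixed $\lambda$. By Lemma \ref{level}(iii), the remaining signatures are, for large $N$, those with $|\lambda|\leq2$. Up to complex conjugation, their nontrivial characters are
\begin{equation*}
\Tr g,\qquad|\Tr g|^2-1,\qquad\tfrac12\big((\Tr g)^2\pm\Tr g^2\big).
\end{equation*}
Their values at $S$ are $0$, $-1$ and $\pm m$. Their expectations at $W$ are therefore $0$, $O(N^{2-2k})$ and $(\pm1)^km/(N\pm1)^{k-1}$. Hence \eqref{planch} gives, with an error tending to zero in $L^2(\mathbf h_\omega)$,
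\begin{equation}\label{first}
N^{k-2}\big(f_W(g)-1\big)=o(1)+\begin{cases}\re\big(\Tr g^2\big),&k\text{ odd},\\ \re\big((\Tr g)^2\big),&k\text{ even}.\end{cases}
\end{equation}
The law of $W$ is conjugation invariant, so $f_W$ is its density with respect to $\mathbf h_\omega$. The theorem follows from $\frac12\E|\re Z_2|=1/\sqrt{2\pi}$ and $\frac12\E|\re(Z_1^2)|=1/\pi$.
\end{proof}

\begin{cor}\label{most}
Among the unitary matrices of size $N=2m$ and determinant $(-1)^m$, those which are not products of three traceless symmetries have Haar measure at most $(1+o(1))/N^2$.
\end{cor}

\begin{proof}
Take $k=3$. The density $f_W$ vanishes almost everywhere on this set, so its measure is at most $\|f_W-1\|_{L^2}^2$. By \eqref{first} and $\E(\re Z_2)^2=1$, this is $(1+o(1))/N^2$.
\end{proof}

\begin{rem}
When $\tr(RST)\to0$, Theorem \ref{cutoff} describes the distance from time $\frac12\log N-c$ onwards, but we do not claim that it is close to one at all earlier times. Symmetries of nonzero trace, and the model in which all three factors move independently, are not treated here.
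\end{rem}

\end{document}
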